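# Estimation and model selection for cluster data whose coefficients vary with unobserved cluster composition

Claude

*Autonomous unpublished manuscript*

**Abstract** The impact of a covariate often depends on the composition of a cluster, which a two-stage survey reveals only through the $n$ individuals sampled in each of $m$ clusters. We study a random-coefficient model in which a coefficient is an $s$-Hölder function of an unobserved $d$-dimensional cluster mean. Covariates are bounded, and random effects and errors have bounded conditional variances. The covariate distributions within and between clusters are otherwise arbitrary. Put
$$r_\beta=m^{-2s/(2s+\beta)}+(mn)^{-1/2}+\{n\log(e+mn^{-s-\beta/2})\}^{-s}+n^{-2s}.$$
We show that the minimax risk in design-weighted squared error is of order $r_d$. The smallest squared variation at which a coefficient can be told from a constant is of order $r_{d/2}$, provided that $d\le3$ and $s>d/4$, or that $s\ge1+d/2$. In each problem, at the single value $s=1+\beta/2$, our upper bound has an extra factor $\log m$ in the second term. For estimation, a corrected cross-validation adapts to $s$ in any compact range, at the cost of a factor $\log^2m$ in that term.

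**Keywords** Cluster data · Contextual effects · Cross-validation · Errors in variables · Minimax rates · Varying-coefficient models

## 1 Introduction

In the analysis of cluster data it is common to let regression coefficients differ across clusters, partly through cluster-level variables and partly through random effects. Let $y_{ij}$ be the response and $X_{ij}$ the $p$ covariates of individual $j$ in cluster $i$, and let $Z_i$ be the cluster-level variables. The basic model is
$$y_{ij}=X_{ij}^{\mathrm T}\mathbf a_i+\epsilon_{ij},\qquad \mathbf a_i=\boldsymbol\alpha_0+\mathbf AZ_i+\mathbf e_i. \tag{1}$$
Zhang et al. (2009) and Sun et al. (2012) allowed the coefficients to change over time. The latter, following Xia et al. (2004), used cross-validation (CV) to decide which coefficients are constant. In these models $Z_i$ is observed.

The study of first birth intervals in Bangladesh by Sun et al. (2012) shows why this is restrictive. Their motivating example is that education should act differently in mainly Muslim and in mainly Hindu communities. Yet the share of Muslims is not among their cluster-level variables. The data show it only through the 16 to 58 women sampled in each of 296 communities.

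To model this, let $W_{ij}\in[0,1]^d$ be individual characteristics, which may overlap with $X_{ij}$. Let $Q_i$ be the population distribution of $(W_{ij},X_{ij})$ in cluster $i$. We consider
$$y_{ij}=X_{ij}^{\mathrm T}\{\mathbf a(Z_i)+\mathbf e_i\}+\epsilon_{ij},\qquad Z_i=E(W_{ij}\mid Q_i), \tag{2}$$
for $j=1,\dots,n$ and $i=1,\dots,m$, where $\mathbf a(\cdot)$ is unknown. Only $(y_{ij},X_{ij},W_{ij})$ are observed. We omit the time index in order to isolate the effect of composition. The law of $Z_i$ need not have a density. The sampling error $W_{ij}-Z_i$ has an unknown law that changes from cluster to cluster.

We ask how well a coefficient in (2) can be estimated, and how much it must vary before it can be told from a constant. For bounded covariates, bounded conditional variances and an $s$-Hölder coefficient, both answers are given, on the squared scale, by
$$r_\beta=m^{-2s/(2s+\beta)}+(mn)^{-1/2}+\{n\log(e+T)\}^{-s}+n^{-2s},\qquad T=mn^{-s-\beta/2}. \tag{3}$$
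Estimation corresponds to $\beta=d$ and identification to $\beta=d/2$. The lower bounds hold for all $s$ and $d$. The upper bounds lose a logarithm in the second term when $s=1+\beta/2$, and the upper bound for identification requires
$$d\le3\ \text{ and }\ s>d/4,\qquad\text{or}\qquad s\ge1+d/2. \tag{4}$$
No relation between $m$ and $n$ is assumed.

Several literatures bear on (2). The bias caused by using sample means as contextual variables is well known in parametric multilevel models (Kravdal 2006; Lüdtke et al. 2008). For observed $Z_i$, the first term of (3) is the classical rate (Stone 1982; Ingster and Suslina 2003). Deconvolution regression (Fan and Truong 1993; Delaigle et al. 2009) assumes a common error law and a regular design density. Evdokimov and Zeleneev (2024) treat small errors of unknown law under smooth densities, and reduce the bias to third or fourth order. In kernel distribution regression, Szabó et al. (2016) and Bachoc et al. (2023) give sufficient cluster sizes, and a factor $(mn)^{-1/2}$ appears in the upper bounds of the latter.

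The closest sharp results concern the distribution of $Z_i$ itself. For binary data, Tian et al. (2017) and Vinayak et al. (2019) obtained Wasserstein rates; see arXiv:2612.50815 for real-valued measurements. Lee et al. (2025) studied smooth mixing densities, and Lee and Kennedy (2026) derived minimax rates for them. The resolution limits behind the last two terms of (3), and the use of moment matching to prove them, come from that literature. To our knowledge, the minimax rate was not known for either of our two problems.

## 2 Estimation procedure

We treat one coefficient at a time, say the first, and call it $a$. Until Sect. 3.2 its smoothness $s$ is known. We take $\beta=d$ for estimation and $\beta=d/2$ for identification. The clusters are split into sets $I_1$ and $I_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$.

### 2.1 Removing the other coefficients

Let $\mathbf x_i=(X_{i1},\dots,X_{ip})^{\mathrm T}$ and $\mathbf y_i=(y_{i1},\dots,y_{ip})^{\mathrm T}$. Using the adjugate matrix, as in Graham and Powell (2012), put
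$$V_i=p^{-p}(\det\mathbf x_i)^2,\qquad R_i=p^{-p}\det(\mathbf x_i)\{\operatorname{adj}(\mathbf x_i)\mathbf y_i\}_1 .$$
By Hadamard's inequality $0\le V_i\le1$. Let $\mathcal F_i$ be generated by $Q_i$ and all $(W_{ij},X_{ij})$ in cluster $i$. Since $\operatorname{adj}(\mathbf x)\mathbf x=\det(\mathbf x)I_p$, the conditions in the Appendix give
$$R_i=V_ia(Z_i)+\zeta_i,\qquad E(\zeta_i\mid\mathcal F_i)=0,\qquad E(\zeta_i^2\mid\mathcal F_i)\le CV_i. \tag{5}$$
The other coefficients have disappeared, so they need no smoothness.

We measure error and variation by
$$\|g\|^2=E\{V_1g(Z_1)^2\},\qquad \Delta(a)=\min_{c\in\mathbb R}\|a-c\| .$$
Here $E(V_1\mid Q_1)=p!\,p^{-p}\det E(X_{11}X_{11}^{\mathrm T}\mid Q_1)$. If this determinant is bounded away from zero, $\|\cdot\|$ is equivalent to the $L^2$ norm under the law of $Z_1$. We do not need such a bound.

### 2.2 Evaluating a function at the unobserved composition

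Let $\nu=\lfloor(n-p)/2\rfloor$. Let $\mathcal T_l$ be the space of real $2\pi$-periodic trigonometric polynomials on $\mathbb R^d$ whose frequencies $t\in\mathbb Z^d$ satisfy $|t|_1\le2^l$. Its dimension is $D_l\le C2^{ld}$. With $\|\cdot\|_2$ the normalized $L^2$ norm on the torus, $\|g\|_\infty^2\le D_l\|g\|_2^2$ on $\mathcal T_l$.

For a trigonometric polynomial $g$, let $\bar g$ be its Taylor polynomial of degree $\nu$ at the origin, and define
$$g[w_1,\dots,w_\nu]=\frac1{\nu!}\int_0^\infty e^{-x}\Big\{\prod_{j=1}^\nu(x+w_j^{\mathrm T}\nabla)\,g\Big\}(0)\,dx. \tag{6}$$
Evaluated at $\nu$ individuals of cluster $i$, this is the U-statistic for $\bar g(Z_i)$. Unbiased estimation of polynomial approximations is a standard device (Lepski et al. 1999). The product form (6) allows us to bound the estimator whatever $Q_i$ is.

Write $g_i^{(1)}$ for (6) evaluated at the $W_{ij}$ with $p<j\le p+\nu$, and $g_i^{(2)}$ for its value at the next $\nu$ individuals. Write $\dot g_i$ for $\sqrt\nu\,\nabla_{w_1}g[\cdot]$ evaluated at the first of these groups. Put
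$$\sigma_l=4\sqrt{d/\nu}\;2^l\exp(200\cdot4^l/\nu).$$

### 2.3 Final estimation of the coefficient

Let
$$\kappa=\min\big\{m^{1/(2s+\beta)},\ (mn)^{1/(4s)},\ \{n\log(e+T)\}^{1/2},\ n\big\},$$
so that $\kappa^{-2s}\le r_\beta\le4\kappa^{-2s}$. We use a small constant $c_0$ and large constants $\kappa_0$ and $L_1$, specified in the Appendix. If $\kappa<\kappa_0$, we estimate $a$ by zero and declare it constant. Otherwise let $k=2^J$ be the largest power of two not exceeding $c_0\kappa$.

Let $\mathbb T=\mathcal T_0\times\dots\times\mathcal T_J$. For $\mathbf g=(g_0,\dots,g_J)\in\mathbb T$ we write $g=\sum_lg_l$. Define
$$\mathcal G=\{\mathbf g\in\mathbb T:\ \|g_l\|_\infty\le L_12^{-ls}\text{ for all }l\},$$
$$\mathcal L_q(g)=m_q^{-1}\sum_{i\in I_q}\big\{V_ig_i^{(1)}g_i^{(2)}-R_i(g_i^{(1)}+g_i^{(2)})\big\},\qquad q=1,2.$$
This is a corrected least squares criterion in the spirit of Nakamura (1990). Its expectation is $\|\bar g-a\|^2-\|a\|^2$. Let $\hat{\mathbf g}$ be a measurable minimizer of $\mathcal L_1$ over $\mathcal G$. The estimator $\hat a$ is the Taylor polynomial of degree $\nu$ of $\hat g$.

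## 3 Model selection

### 3.1 Identifying the constant coefficients

For either value of $\beta$, let $\lambda=\lambda_\beta$ equal $r_\beta$ if $s\ne1+\beta/2$, and $r_\beta+(mn)^{-1/2}\log m$ if $s=1+\beta/2$. Put
$$S=\sum_{l=0}^J\sigma_l2^{l(\beta/2-s)},\qquad \omega_l=4^{ls}\Big\{\frac{\sigma_l2^{l(\beta/2-s)}}S+\frac1{J+1}\Big\}.$$
Define quadratic forms on $\mathbb T$ by
$$\hat B(\mathbf g)=\frac1{m_1}\sum_{i\in I_1}V_ig_i^{(1)}g_i^{(2)},\qquad 
\hat\Pi(\mathbf g)=\lambda\sum_{l=0}^J\omega_l\Big\{\|g_l\|_2^2+\frac1{m_1\sigma_l^2}\sum_{i\in I_1}|\dot g_{l,i}|^2\Big\},$$
and let $\hat M=\hat B+\hat\Pi$. The last term of $\hat\Pi$ penalizes the directions in which the sampling noise is large, which depend on the unknown design.

Now take $\beta=d/2$. Let $\hat c$ be $\sum_{I_1}R_i/\sum_{I_1}V_i$ truncated to $[-L,L]$, where $L$ is the constant in the conditions and $0/0=0$. For $i\in I_2$ define the linear form $f_i(\mathbf g)=(R_i-\hat cV_i)g_i^{(1)}$. When $\hat M$ is positive definite, compute in any basis of $\mathbb T$
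$$\mathcal U=\frac1{m_2(m_2-1)}\sum_{i\ne i'\in I_2}f_i^{\mathrm T}\hat M^{-1}f_{i'} .$$
The value does not depend on the basis. The statistic correlates the residual of each cluster with a ridge fit to the residuals of other clusters, as in regularized kernel tests (Hagrass et al. 2024).

Given $K\ge1$, we declare $a$ functional if $\hat M$ is positive definite and $\mathcal U>K\lambda$. Otherwise we declare it constant.

### 3.2 Selecting the smoothness

Fix $0<s_0<s_1$, and let $\mathcal S$ consist of the points $s_1-q/\log m$, $q=0,1,\dots$, that lie in $[s_0,s_1]$. For $t\in\mathcal S$, let $\hat g_t$ and $r_d(t)$ be $\hat g$ and $r_d$ with $t$ in place of $s$. We choose $\hat t$ to minimize
$$\mathrm{CV}(t)=\mathcal L_2(\hat g_t)+r_d(t),$$
and call the resulting estimator $\hat a_{\rm CV}$.

## 4 Asymptotic properties

Let $\mathcal P_s$ be the set of all models (2) that satisfy conditions (C1)–(C3) in the Appendix. The results hold for all $m\ge4$ and $n\ge p$. The positive constants $c$ and $C$ depend only on $(s,d,p,L)$, and in Theorem 3 also on $(s_0,s_1)$.

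**Theorem 1** *For all $s>0$ and $d\ge1$,*
$$c\,r_d\le\inf_{\tilde a}\sup_{\mathcal P_s}E\|\tilde a-a\|^2\le\sup_{\mathcal P_s}E\|\hat a-a\|^2\le C\lambda_d,$$
*where the infimum is over all estimators. In particular, the minimax risk is of order $r_d$ whenever $s\ne1+d/2$.*

**Theorem 2** (i) *Assume (4). For every model in $\mathcal P_s$ and every $K\ge1$, the rule of Sect. 3.1 errs with probability at most $C/K$, both when $a$ is constant and when $\Delta^2(a)\ge4K\lambda_{d/2}$.*

(ii) *For all $s>0$, $d\ge1$ and $\alpha\in(0,1)$ there is $c_\alpha>0$, independent of $m$ and $n$, with the following property. For any rule, the largest error probability over models in $\mathcal P_s$ with constant $a$, plus the largest over those with $\Delta^2(a)\ge c_\alpha r_{d/2}$, is at least $1-\alpha$.*

Suppose that (4) holds, that all $p$ coefficients satisfy (C3), and that each is either constant or separated as in (i). Applying the rule to each then recovers the whole structure with probability at least $1-Cp/K$. No search over subsets of coefficients is needed.

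**Theorem 3** *For each $s\in[s_0,s_1]$,*
$$\sup_{\mathcal P_s}E\|\hat a_{\rm CV}-a\|^2\le C\{r_d(s)+(mn)^{-1/2}\log^2m\}.$$

*Remark 1* The lower bounds use binary $W_{ij}$, normal errors, random effects independent of the covariates, and a known discrete law for $Z_i$. Where the bounds match, therefore, ignorance of the laws of $Z_i$ and of the sampling error costs nothing in the worst case. We make no claim of optimality over smaller classes, such as designs with a density bounded below.

*Remark 2* The term $(mn)^{-1/2}$ is present however smooth $a$ is. If compositions differ by about $w$, an unknown slope contributes $w^2$ to the loss, while the information about it is at most of order $mnw^4$. The term is of no larger order than the others when $s\le1+\beta/2$, and can dominate them when $s>1+\beta/2$. The last two terms of (3) mark the scale below which a deterministic effect of composition cannot be distinguished from a random effect.

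*Remark 3* Multiplying $n$ by a constant changes $r_\beta$ by at most a constant factor. The theorems thus extend to nonrandom cluster sizes between $n$ and a fixed multiple of $n$. We do not know whether the logarithm at $s=1+\beta/2$, or the restriction (4), can be removed.

## 5 Implications for survey design

**Corollary 1** *Assume (C1)–(C3) and $s\ne1+\beta/2$. If $\beta=d/2$, assume also (4).*

(i) *The minimax rate equals the classical rate $m^{-2s/(2s+\beta)}$ in order if and only if $n\gtrsim m^{\max(2,\,2s-\beta)/(2s+\beta)}$.*

(ii) *Put $\vartheta=2s/(2s+\beta+2)$. Among surveys with equal cluster sizes and $mn\asymp\mathcal N$, the best rate is $\mathcal N^{-\min(\vartheta,1/2)}$. It is attained with $n\asymp\mathcal N^{2/(2s+\beta+2)}$.*

For a single share and $s=2$, estimation at the classical rate needs $n\gtrsim m^{3/5}$, and identification at the classical rate needs $n\gtrsim m^{7/9}$. A survey can thus have clusters large enough for the first purpose but not for the second. With a fixed number of interviews and equal cluster sizes, smoothness beyond $1+\beta/2$ does not improve the worst-case rate.

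## Appendix

### Conditions

Fix $L\ge2$.

(C1) The clusters, including $(Q_i,\mathbf e_i)$, are i.i.d., and $Q_i$ is a random probability measure on $[0,1]^d\times[-1,1]^p$. Given $(Q_i,\mathbf e_i)$, the triples $(W_{ij},X_{ij},\epsilon_{ij})$ are i.i.d., and $(W_{ij},X_{ij})$ has law $Q_i$.

(C2) $E(\mathbf e_i\mid Q_i)=0$ and $E(|\mathbf e_i|^2\mid Q_i)\le L$. Given $(W_{ij},X_{ij},Q_i,\mathbf e_i)$, the error $\epsilon_{ij}$ has mean zero and variance at most $L$.

(C3) The coefficient $a$ extends to a function on $\mathbb R^d$ whose derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

### Notations

If $\kappa<\kappa_0$, then $\lambda$ is bounded away from zero, and the upper bounds in Theorems 1 and 2 are trivial because $\|a\|\le L$. We therefore assume $\kappa\ge\kappa_0$ when proving them. Take $c_0\le1/100$; it will be reduced further in Lemma 4 and in the proof of Theorem 3. Take $\kappa_0\ge1/c_0$ so large that $\nu\ge n/4$.

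Apart from being a power of two, $k$ is used only through $c\kappa\le k\le c_0\kappa$. This gives
$$k\le\frac\nu{20},\quad k^{2s+\beta}\le m,\quad \frac{k^2}\nu\le4c_0^2\log(e+T),\quad ck^{-2s}\le\lambda\le Ck^{-2s}\log m . \tag{7}$$
Also $\lambda\ge1/m$ and $m\lambda^2\ge1/n$.

Multiply $a$ by a smooth cutoff equal to one on $[0,1]^d$ and extend it periodically. By Jackson's theorem (Timan 1963, Ch. 5), the result lies within $C2^{-ls}$ of $\mathcal T_l$ in the supremum norm. Differences of successive approximants give $\mathbf g^*\in\mathbb T$ with
$$\|g_l^*\|_\infty\le(L_1/e)2^{-ls},\qquad \sup_{[0,1]^d}|a-g^*|\le Ck^{-s}. \tag{8}$$
This fixes $L_1$, and one value serves for all $s\in[s_0,s_1]$.

We drop the index $i$ for a generic cluster. Put
$$u=\sum_{l=0}^J\sigma_l2^{-ls},\qquad \gamma_l=\frac{\sigma_l^2}{\lambda\omega_l}.$$
Let $B$, $\Pi$ and $M$ be the expectations of $\hat B$, $\hat\Pi$ and $\hat M$. By Lemma 1 below, $B(\mathbf g)=\|\bar g\|^2$, so $M$ is positive definite.

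We give $\mathbb T$ the inner product defined by $M$, write $|\cdot|$ for its norm, and identify linear and quadratic forms with vectors and operators. Thus $M$ is the identity. Let $\psi^{(q)}\in\mathbb T$ represent $\mathbf g\mapsto g^{(q)}$, and put $\Gamma=E(V\psi^{(1)}\otimes\psi^{(1)})$. Given $Q$, the variables $V$, $\psi^{(1)}$ and $\psi^{(2)}$ are independent.

### Proofs

**Lemma 1** *Let $g\in\mathcal T_l$ with $2^l\le\nu/20$. Then*

(i) $E(g^{(1)}\mid Q)=\bar g(Z)$, *and* $|\bar g-g|\le2^{-\nu}\|g\|_\infty$ *on* $[0,1]^d$;

(ii) $|g^{(1)}|\le4\exp(200\cdot4^l/\nu)\|g\|_\infty$ *and* $|\dot g|\le\sigma_l\|g\|_\infty$;

(iii) $\operatorname{var}(g^{(1)}\mid Q)\le d\,E(|\dot g|^2\mid Q)$.

*Proof* Put $\tau=2^l$. Expression (6) is symmetric, and affine in each $w_j$. Its conditional mean is therefore its value at $w_1=\dots=w_\nu=Z$, namely
$$\sum_{q=0}^\nu\binom\nu q\frac{(\nu-q)!}{\nu!}(Z^{\mathrm T}\nabla)^qg(0)=\bar g(Z).$$

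We use the Bernstein–Szegő inequality (Boas 1954, Ch. 11): if $\phi$ is entire of exponential type at most $\tau$, and is real and bounded on $\mathbb R$, then $\phi'^2+\tau^2\phi^2\le\tau^2\sup_{\mathbb R}\phi^2$. Apply it to $g$ along lines with direction $w\in[0,1]^d$. By the Cauchy–Schwarz inequality,
$$\|(x+w^{\mathrm T}\nabla)g\|_\infty\le(x^2+\tau^2)^{1/2}\|g\|_\infty . \tag{9}$$
The operator preserves $\mathcal T_l$, so (9) can be iterated. Taking $x=0$ bounds the Taylor remainder by $\tau^{\nu+1}\|g\|_\infty/(\nu+1)!\le2^{-\nu}\|g\|_\infty$. This proves (i).

Let $\mathcal I_q=q!^{-1}\int_0^\infty e^{-x}(x^2+\tau^2)^{q/2}dx$ for $q\in\{\nu-1,\nu\}$. By (9),
$$|g^{(1)}|\le\mathcal I_\nu\|g\|_\infty,\qquad |\dot g|\le\sqrt{d/\nu}\,\tau\,\mathcal I_{\nu-1}\|g\|_\infty .$$
For $x\ge\nu/20$ we have $(x^2+\tau^2)^{q/2}\le x^q\exp(200\tau^2/\nu)$. The range $x<\nu/20$ contributes at most $(\nu/10)^q/q!\le10(e/10)^\nu\le e$ to $\mathcal I_q$. Hence $\mathcal I_q\le4\exp(200\tau^2/\nu)$, which proves (ii).

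By the Efron–Stein inequality and symmetry, the variance in (iii) is at most $\nu$ times the expected variance with respect to the first argument. The dependence on that argument is affine with slope $\dot g/\sqrt\nu$, and $|W|^2\le d$. This proves (iii). □

Since $\sum_l\omega_l4^{-ls}=2$, Lemma 1, (7) and (8) give, for all $\mathbf g\in\mathcal G$,
$$\Pi(\mathbf g)\le C\lambda,\quad \sup_{[0,1]^d}|\bar g|\le C,\quad \operatorname{var}(g^{(1)}\mid Q)\le Cu^2,\quad \|a-\bar g^*\|^2\le C\lambda. \tag{10}$$

**Lemma 2** $(1+u)^2(k^\beta+S^2/\lambda)\le Cm\lambda$.

*Proof* Call a level $l$ low if $4^l\le\nu$. For such levels $\sigma_l\le C2^l/\sqrt n$, so together they contribute at most $C$ to $u$. Let $S_0$ be their contribution to $S$. Then
$$S_0\le C\times\begin{cases}n^{-1/2},&s>1+\beta/2,\\ n^{-1/2}\log m,&s=1+\beta/2,\\ \min(k,\sqrt\nu)^{\beta/2-s},&s<1+\beta/2.\end{cases}$$
In the first two cases $S_0\le C\lambda\sqrt m$ by the definition of $\lambda$.

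Suppose $k^2\le\nu$. All levels are then low. By (7), $k^{\beta/2-s}=k^{-2s}k^{s+\beta/2}\le C\lambda\sqrt m$ and $k^\beta\le Cm\lambda$, and the lemma follows.

Suppose $k^2>\nu$. Then (7) forces $T\ge1$. Put $\Theta=(e+T)^{1/8}$ and $z=n^{\beta/4-s/2}$. Levels that are not low satisfy $\sigma_l\le C\exp(201k^2/\nu)\le C\Theta$ and $n/4\le4^l\le n\log(e+T)$. Hence
$$u\le C(1+n^{-s/2}\Theta),\qquad S-S_0\le Cz\Theta^2,\qquad k^\beta\le Cn^{\beta/2}\Theta .$$
From $m=Tn^{s+\beta/2}$ and $\lambda\ge\{n\log(e+T)\}^{-s}$ we get $\lambda\sqrt m\ge cz\Theta^3$ and $m\lambda\ge cn^{\beta/2}\Theta^3$. Thus $(1+u)^2k^\beta\le Cm\lambda$, and $S_0\le C\lambda\sqrt m$ in all three cases. Since also $S_0\le Cn^{\beta/4}$, we obtain $(1+u)S\le CS_0+Cz\Theta^3\le C\lambda\sqrt m$. □

**Lemma 3** *We have $\operatorname{tr}\Gamma\le C(k^d+\sum_lD_l\gamma_l)$. If $\beta=d$, then $(1+u)^2\operatorname{tr}\Gamma\le Cm\lambda$. If $\beta=d/2$, then $\|\Gamma\|_{\rm HS}\le Cm\lambda$.*

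*Proof* Let $N(\mathbf g)=E|\dot g|^2$. By Lemma 1, $0\preceq\Gamma\preceq B+dN$, and $0\preceq B\preceq M$. Write $\|\cdot\|_{(q)}$ for the trace norm if $q=1$ and the Hilbert–Schmidt norm if $q=2$. As $\dim\mathbb T\le Ck^d$, we have $\|B\|_{(q)}\le Ck^{d/q}$.

Since $\Pi\preceq M$, the ordered eigenvalues of $N$ relative to $M$ are at most those relative to $\Pi$. Under $\Pi$ the factors $\mathcal T_l$ are orthogonal. The $l$th diagonal block of $N$ then has size $D_l$ and operator norm at most $\gamma_l$. Write $N=F^*F$ with block columns $F_0,\dots,F_J$. Its nonzero eigenvalues are those of $\sum_lF_lF_l^*$, so the triangle inequality gives
$$\|\Gamma\|_{(q)}\le Ck^{d/q}+d\sum_lD_l^{1/q}\gamma_l .$$
For $q=d/\beta$, the first term in the definition of $\omega_l$ shows that the sum is at most $CS^2/\lambda$. Apply Lemma 2. □

**Lemma 4** *Let $\beta=d$, or let $\beta=d/2$ and assume (4). If $c_0$ is small enough, the event*
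$$\mathcal E=\{\|\hat B-B\|_{\rm op}\le1/4,\ \|\hat\Pi-\Pi\|_{\rm op}\le1/4\}$$
*has probability at least $1-C/m$. For $\beta=d$, one value of $c_0$ serves for all $s\in[s_0,s_1]$.*

*Proof* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.4) in the following form. If $Y_i$ are i.i.d. symmetric $D\times D$ matrices with $\|Y_i\|_{\rm op}\le A$ and $\|EY_i^2\|_{\rm op}\le v$, then
$$\Pr\Big(\Big\|m_1^{-1}\sum_{i=1}^{m_1}Y_i-EY_1\Big\|_{\rm op}>\frac14\Big)\le2D\exp\{-cm_1/(v+A)\}.$$
Here $D\le Ck^d\le Cm^2$, so it suffices to show $v+A\le Cm^{1-c}$ for each of the two forms.

Write $x\lessapprox y$ if $x\le Cm^{C_0c_0^2}(\log m)^Cy$, with $C_0$ an absolute constant. Put $b=\max(2s,d)$ and $\chi=1/(n\lambda)$. By (7), $\exp(200k^2/\nu)\lessapprox1$ and $k^2\lessapprox n$. Using also $\omega_l\ge4^{ls}/(J+1)$ and $m\lambda^2\ge1/n$, we get
$$\gamma_l\lessapprox\chi2^{l(2-2s)},\qquad \chi\lessapprox k^{2s-2},\qquad \chi\lessapprox mk^{-2s},\qquad \chi^2\lessapprox mk^{-2}. \tag{11}$$
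In particular, Lemma 3 gives $\operatorname{tr}\Gamma\lessapprox k^d+\chi$.

The random summands of $\hat\Pi$ are positive semidefinite and have mean at most the identity. Their norm is at most $D_J$, because $|\dot g_l|^2\le\sigma_l^2D_l\|g_l\|_2^2$. For this form, therefore, $v+A\le Ck^d\le Ck^b$.

The summand of $\hat B$ is $Y=V(\psi^{(1)}\otimes\psi^{(2)}+\psi^{(2)}\otimes\psi^{(1)})/2$. Lemma 1(ii) and the Cauchy–Schwarz inequality give
$$|\psi^{(q)}|^2\le A:=16e^{400k^2/\nu}\sum_l\frac{D_l}{\lambda\omega_l}\lessapprox k^b,$$
so $\|Y\|_{\rm op}\le A$. Let $|\mathbf g|\le1$. By conditional independence and Lemma 1(iii),
$$\begin{aligned}E|Y\mathbf g|^2&\le E\{V|\psi^{(1)}|^2(g^{(2)})^2\}\\ &\le A+d(J+1)\sum_lE\big\{V|\psi^{(1)}|^2E(|\dot g_l|^2\mid Q)\big\}.\end{aligned}$$
Now $E|\dot g_l|^2\le\gamma_l$, and $|\dot g_l|^2\le D_l\gamma_l$ pointwise. The $l$th expectation is therefore at most $\gamma_l\min(A,D_l\operatorname{tr}\Gamma)$. Hence $v\lessapprox k^b+v_1$, where
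$$v_1=\max_{1\le x\le k}\chi x^{2-2s}\min\{k^b,\ x^d(k^d+\chi)\}.$$
We bound $v_1$ by (11) in three cases.

(a) If $s\le1$, then $\chi x^{2-2s}\lessapprox1$, so $v_1\lessapprox k^b$.

(b) If $s\ge1+d/2$, then $v_1\le\chi(k^d+\chi)\lessapprox mk^{-2}$.

(c) Otherwise $\theta=(2s-2)/d\in(0,1)$ and $\chi\lessapprox k^{d\theta}$. The inequality $\min(y,z)\le y^{1-\theta}z^\theta$ gives $v_1\lessapprox k^{b(1-\theta)+2d\theta}$. This exponent is $2s+d-2$ if $b=d$, and $2s+4(s-1)(d-s)/d$ if $b=2s$. Both are at most $2s+(d-1)^2/d$. Moreover $(d-1)^2/d<\beta$ if $\beta=d$, and also if $\beta=d/2$ and $d\le3$.

Our assumptions also give $b<2s+\beta$. Since $k^{2s+\beta}\le m$, both forms satisfy $v+A\lessapprox mk^{-c_1}$ for some $c_1>0$. When $\beta=d$, the constant $c_1$ is bounded away from zero on $[s_0,s_1]$.

If $k\ge m^{1/(4b)}$, this suffices once $c_0$ is small. If $k<m^{1/(4b)}$, we use instead $v\le A^2\lessapprox k^{2b}\le m^{1/2}$. □

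The next lemma supplies the lower bounds. Let $F_z$ be the law of $(W_1,\dots,W_n)$ when all coordinates are independent Bernoulli variables and $EW_j=z$.

A *configuration* consists of finitely supported probability measures $G_{b,+}$ and $G_{b,-}$, $b=1,\dots,H$, with disjoint supports in $[1/4,3/4]^d$, together with a height $\eta\le1$. We require that for each $\theta\in\{\pm1\}^H$ some $a_\theta$ satisfying (C3) equals $\pm\theta_b\eta$ on the support of $G_{b,\pm}$. Put $F_{b,\pm}=\int F_z\,dG_{b,\pm}(z)$ and
$$\delta=\max_b\sum_{\mathbf w}\frac{\{F_{b,+}(\mathbf w)-F_{b,-}(\mathbf w)\}^2}{2\{F_{b,+}(\mathbf w)+F_{b,-}(\mathbf w)\}} .$$

**Lemma 5** *For $\beta\in\{d,d/2\}$ and all $m$ and $n$, there is a configuration with $\eta^2\ge cr_\beta$ and $m\eta^2\delta\le CH^{\beta/d}$.*

*Proof* It suffices to treat each term of (3) separately.

For the second term take $H=1$ and $w=(mn)^{-1/4}/4$. Let $G_{1,\pm}$ be the point mass at $(1/2\pm w,1/2,\dots,1/2)$. Let $a_\theta(z)=c\theta(z_1-1/2)$ on the cube, so that $\eta=cw$. The quantity $\delta$ is at most the squared Hellinger distance between $F_{1,+}$ and $F_{1,-}$. Thus $\delta\le2n(1-\sqrt{1-4w^2})\le8nw^2$, and $m\eta^2\delta\le C$.

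For the other terms take an integer $q\ge1$ and $h>0$ with $(q+1)h\le1/2$. Place a grid of spacing $h$ in $[1/4,3/4]^d$. Cut its lines in the first coordinate direction into $H\ge ch^{-d}/q$ disjoint runs of $q+1$ consecutive points. Give point $j=0,\dots,q$ of run $b$ the mass $2^{1-q}\binom qj$, under $G_{b,+}$ if $j$ is even and under $G_{b,-}$ if $j$ is odd. Disjoint smooth bumps at the grid points give functions $a_\theta$ with $\eta=ch^s$.

Up to sign, $F_{b,+}-F_{b,-}$ is $2^{1-q}$ times a $q$th difference of $F_z$ in $z_1$. Moreover
$$\frac{\partial^qF_z}{\partial z_1^q}=F_z\cdot q!\sum_{\substack{\mathcal J\subset\{1,\dots,n\}\\|\mathcal J|=q}}\ \prod_{j\in\mathcal J}\frac{w_{j1}-z_1}{z_1(1-z_1)} .$$
The products are orthogonal under $F_z$, and each has second moment at most $(16/3)^q$. The derivative therefore has $\ell^1$ norm at most $(16nq/3)^{q/2}$, and it vanishes if $q>n$. Since $\delta\le\max_b\|F_{b,+}-F_{b,-}\|_1/2$, we obtain
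$$\delta\le\min\{1,(4nqh^2/3)^{q/2}\},\qquad \delta=0\ \text{ if }q>n .$$

For the first term take $q=1$ and $h=m^{-1/(2s+\beta)}/4$. Then $m\eta^2\le Ch^{-\beta}\le CH^{\beta/d}$. For the fourth term take $q=n+1$ and $h=1/(2n+4)$, so that $\delta=0$.

For the third term let $q=\lceil\log(e+T)\rceil$. If $q>n$, this term is smaller than the fourth. Otherwise take $h=1/(10\sqrt{nq})$. Then $(q+1)h\le1/5$ and $\delta\le e^{-2q}$, so
$$m\eta^2\delta H^{-\beta/d}\le Cmh^{2s+\beta}qe^{-2q}\le CTqe^{-2q}\le C.\qquad\square$$

**Proof of Theorem 1** *Upper bound.* Let $\mathbf h=\hat{\mathbf g}-\mathbf g^*$. The inequality $\mathcal L_1(\hat g)\le\mathcal L_1(g^*)$ reads $\hat B(\mathbf h)\le\langle\bar\xi,\mathbf h\rangle$, where $\bar\xi$ is the average over $I_1$ of
$$\xi=\psi^{(1)}(R-Vg^{*(2)})+\psi^{(2)}(R-Vg^{*(1)}).$$
For fixed $\mathbf g$ we have $\langle E\xi,\mathbf g\rangle=2E\{V\bar g(Z)(a-\bar g^*)(Z)\}$. Hence $|E\xi|^2\le4\|a-\bar g^*\|^2\le C\lambda$.

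By (5), (10) and conditional independence, $E|\xi|^2\le C(1+u^2)\operatorname{tr}\Gamma$. Lemma 3 now gives $E|\bar\xi|^2\le C\lambda$.

On $\mathcal E$ we have $\hat B(\mathbf h)\ge\frac34|\mathbf h|^2-\Pi(\mathbf h)$, and $\Pi(\mathbf h)\le C\lambda$ by (10). It follows that $\|\bar h\|^2\le|\mathbf h|^2\le C(\lambda+|\bar\xi|^2)$. Off $\mathcal E$ the loss is bounded, and $\Pr(\mathcal E^c)\le C/m\le C\lambda$. With the last bound in (10), this proves $E\|\hat a-a\|^2\le C\lambda$.

*Lower bound.* Take the configuration of Lemma 5 with $\beta=d$. In each cluster draw a block $b$ and a sign uniformly, then $Z$ from $G_{b,\pm}$, and then $\mathbf W$ from $F_Z$. Independently, let the $X_j$ be uniform on $\{\pm1\}^p$, and let the errors and the first random effect $e_1$ be standard normal. Set $a=a_\theta$, and set the other coefficients and random effects to zero. These models lie in $\mathcal P_s$, and $\|g\|^2=p!\,p^{-p}Eg(Z)^2$.

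The data of a cluster can be simulated from $(b,\mathbf W,Y)$, where $Y=a(Z)+e_1$. We may therefore assume that this triple is observed. Let $P_\theta$ be its law. Let $P_0$ be its law when $a=0$ and $e_1$ is drawn, independently of everything else, from $\frac12N(\eta,1)+\frac12N(-\eta,1)$. This model also lies in $\mathcal P_s$. Direct calculation gives
$$\frac{dP_\theta}{dP_0}=1+\theta_b\Lambda,\qquad \Lambda=\frac{F_{b,+}(\mathbf W)-F_{b,-}(\mathbf W)}{F_{b,+}(\mathbf W)+F_{b,-}(\mathbf W)}\tanh(\eta Y),$$
$$v_b:=E_0(\Lambda^2\mid b)\le\delta\eta^2(1+\eta^2)\le2\eta^2\delta. \tag{12}$$

Suppose $\theta$ and $\theta'$ differ in one coordinate. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, the squared Hellinger distance between $P_\theta^m$ and $P_{\theta'}^m$ is at most $4m\eta^2\delta/H$. After multiplying $\eta$ and all $a_\theta$ by a small constant, this is at most $1/4$. The total variation distance is then at most $1/2$.

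We finish by Assouad's argument (Tsybakov 2009, Sect. 2.7). An estimator determines a guess of each $\theta_b$, namely the value for which $a_\theta$ is nearer to it on block $b$. A wrong guess costs at least $c\eta^2/H$. Under the uniform prior, each guess is wrong with probability at least $1/4$. The maximal risk is therefore at least $c\eta^2\ge cr_d$. □

**Proof of Theorem 2** (i) Condition on the clusters in $I_1$. Let $f$ be the conditional mean of $f_i$, so that $f(\mathbf g)=E\{V(a(Z)-\hat c)\bar g(Z)\}$ with $\hat c$ held fixed. Let $\Omega$ be the conditional mean of $f_i\otimes f_i$. By (5), $\Omega\preceq C\Gamma$. Lemma 3 gives $\|\Omega\|_{\rm op}\le\|\Omega\|_{\rm HS}\le Cm\lambda$.

On $\mathcal E$ the eigenvalues of $\hat M$ lie in $[1/2,3/2]$. The formulas for the mean and variance of a U-statistic then give
$$\tfrac23|f|^2\le E(\mathcal U\mid I_1)\le2|f|^2, \tag{13}$$
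$$\operatorname{var}(\mathcal U\mid I_1)\le C\Big(\frac{|f|^2\|\Omega\|_{\rm op}}m+\frac{\|\Omega\|_{\rm HS}^2}{m^2}\Big)\le C(\lambda|f|^2+\lambda^2). \tag{14}$$

Suppose first that $\Delta^2(a)\ge4K\lambda$. Take $\mathbf g=\mathbf g^*-(\hat c,0,\dots,0)$, for which $\Pi(\mathbf g)\le C\lambda$. Then
$$|f|^2\ge2f(\mathbf g)-M(\mathbf g)=\|a-\hat c\|^2-\|a-\bar g^*\|^2-\Pi(\mathbf g)\ge(4K-C)\lambda .$$
We may assume that $K$ is large, so that $|f|^2\ge3K\lambda$. By (13), (14) and Chebyshev's inequality, $\Pr(\mathcal U\le K\lambda,\mathcal E)\le C/K$. Also $4K\lambda\le L^2$, so $\Pr(\mathcal E^c)\le C\lambda\le C/K$.

Suppose next that $a$ equals a constant $a_0$. Then $|f|^2\le(\hat c-a_0)^2\bar v$, where $\bar v=EV$, and we may assume $\bar v>0$. When $\sum_{I_1}V_i\ge m_1\bar v/2$, (5) bounds the conditional mean of $(\hat c-a_0)^2$ given the covariates by $C/(m\bar v)$. The opposite event has probability at most $4/(m_1\bar v)$, because $\operatorname{var}V\le\bar v$, and on it $|\hat c-a_0|\le2L$. Thus $E|f|^2\le C/m\le C\lambda$. By (13) and (14), $E(|\mathcal U|1_{\mathcal E})\le C\lambda$, so
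$$\Pr(\mathcal U>K\lambda,\mathcal E)\le C/K .$$
If $K\le m$, then $\Pr(\mathcal E^c)\le C/K$ and the claim follows.

For $K>m$ we complete the definition of the rule by the following convention: it declares $a$ constant whenever $K\lambda>L^2$. Under that inequality no model has $\Delta^2(a)\ge4K\lambda$, so neither kind of error occurs. If instead $K\lambda\le L^2$, then $\Pr(\mathcal E^c)\le C\lambda\le C/K$ as before.

(ii) Take the configuration of Lemma 5 with $\beta=d/2$, and the laws $P_0$ and $P_\theta$ constructed above. Under $P_0$ the coefficient is constant. Under $P_\theta$ it takes the values $\pm\eta$ with equal probability, so $\Delta^2(a_\theta)=p!\,p^{-p}\eta^2$.

Let $\bar P$ be the average of $P_\theta^m$ over $\theta$. With $\theta,\theta'$ independent and uniform, (12) gives
$$E_0\Big(\frac{d\bar P}{dP_0^m}\Big)^2=E\Big(1+\frac1H\sum_b\theta_b\theta_b'v_b\Big)^m\le\prod_b\cosh\frac{mv_b}H\le\exp\frac{2m^2\eta^4\delta^2}H .$$
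The exponent is bounded by Lemma 5. Multiplying $\eta$ and all $a_\theta$ by a small constant depending on $\alpha$ makes the total variation distance between $\bar P$ and $P_0^m$ at most $\alpha$. This proves (ii). □

**Proof of Theorem 3** Choose $t_0\in\mathcal S$ with $0\le t_0-s\le1/\log m$. Then $c\kappa(s)\le\kappa(t_0)\le\kappa(s)$. For $n\le m^2$ this holds for each entry of the minimum defining $\kappa$, and for $n>m^2$ the first entry is the smallest. Hence $r_d(t_0)\le Cr_d(s)$. All candidates are uniformly bounded, so we may assume $\kappa(t_0)\ge\kappa_0$.

For $2^l\le m$ we have $2^{-ls}/e\le2^{-lt_0}\le2^{-ls}$. Thus, at the degree used for $t_0$, the constraint set for $t_0$ contains $\mathbf g^*$ and is contained in the constraint set for $s$. The proof of Theorem 1 applies without change. Writing $\rho_t$ for the squared loss of candidate $t$ and $x_t=\rho_t+r_d(t)$, we obtain $Ex_{t_0}\le C\lambda_d$.

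Let $u_t$ and $k_t$ be $u$ and $k$ for candidate $t$, with $u_t=0$ for a zero candidate. If $t\ge1$ and $4^l\le\nu$, then $\sigma_l2^{-lt}\le Cn^{-1/2}$. In all other cases, in the notation of Lemma 4,
$$\sigma_l2^{-lt}\lessapprox2^{l(1-t)}n^{-1/2}\lessapprox k_t^{-t}.$$
Fix $\varepsilon>0$ with $1-2\varepsilon\ge2s_1/(2s_1+d)$. Since $k_t\le\min(m,n)$, for small $c_0$ we get, uniformly in $t$,
$$1+u_t^2\le Cm^\varepsilon,\qquad u_t^2(1+u_t^2)\le C\{n^{-1}\log^2m+m^\varepsilon r_d(t)\}. \tag{15}$$

Condition on $I_1$ and write $\mathrm{CV}(t)-\mathrm{CV}(t_0)=x_t-x_{t_0}+\Xi_t$. With $h=\hat g_t-\hat g_{t_0}$, the variable $\Xi_t$ is the centred average over $I_2$ of
$$-h^{(1)}(R-V\hat g_t^{(2)})-h^{(2)}(R-V\hat g_{t_0}^{(1)}).$$
Put $U=\max(u_t,u_{t_0})$. By (5), (10) and conditional independence, this summand has second moment at most $C(1+U^2)(\rho_t+\rho_{t_0}+U^2)$. By (15),
$$E(\Xi_t^2\mid I_1)\le C\{m^{\varepsilon-1}(x_t+x_{t_0})+(mn)^{-1}\log^2m\}.$$

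Let $z=(mn)^{-1/2}\log^2m$ and $y_t=(x_t+x_{t_0})/2+z$. We have $x_{\hat t}\le x_{t_0}+|\Xi_{\hat t}|$ and $|\Xi_t|\le y_t+\Xi_t^2/(4y_t)$. Therefore
$$x_{\hat t}\le3x_{t_0}+2z+\sum_{t\in\mathcal S}\frac{\Xi_t^2}{2y_t}.$$
As $|\mathcal S|\le C\log m$, the sum has expectation at most $C(m^{2\varepsilon-1}+z)$. Finally $m^{2\varepsilon-1}\le r_d(s)$ and $\lambda_d\le r_d(s)+z$. □

**Proof of Corollary 1** (i) The ratio of the third term of (3) to the first is $T^{2s/(2s+\beta)}/\log^s(e+T)$. It is bounded exactly when $T$ is bounded, that is, when $n\gtrsim m^{2/(2s+\beta)}$. The fourth term is then of no larger order than the first. The second term is of no larger order than the first exactly when $n\gtrsim m^{(2s-\beta)/(2s+\beta)}$.

(ii) The second term is of order $\mathcal N^{-1/2}$. The first and third terms are of orders
$$\mathcal N^{-\vartheta}T^{\vartheta-2s/(2s+\beta)}\qquad\text{and}\qquad \mathcal N^{-\vartheta}T^\vartheta/\log^s(e+T).$$
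The former is at least $\mathcal N^{-\vartheta}$ when $T\le1$, and the latter is at least $c\,\mathcal N^{-\vartheta}$ when $T\ge1$. The stated choice of $n$ gives $T\asymp1$. Both terms are then of order $\mathcal N^{-\vartheta}$, and the fourth is of no larger order. □
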